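\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\scal}[2]{\langle{#1},{#2}\rangle}
\newcommand{\RR}{\mathbb R}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\lR}{\ell_{\mathrm R}}
\newcommand{\lP}{\ell_{\mathrm P}}
\newcommand{\len}{\operatorname{len}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Factorizations of averaged mappings and their applications to acyclic monotone operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
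\maketitle

\begin{abstract}\noindent
Compositions of resolvents, and in particular of proximal mappings, are averaged. We study the converse, with auxiliary variables allowed. For resolvents it holds: every mapping with modulus of averagedness at most $(1+\cos^m(\pi/m))/2$ is exactly a composition of $m$ resolvents, and this threshold is sharp. For proximal mappings it fails in every dimension above one, and we identify the only obstruction on finite sets. Every $(1-\varepsilon)$-Lipschitz mapping is a composition of $O(1/\varepsilon)$ proximal mappings. We prove that this is optimal up to a factor $\log^2(1/\varepsilon)$, however small the modulus is. As applications, we construct a nonconstant cocoercive operator that is acyclic in the sense of Asplund, and show that a typical continuous monotone operator on $\RR^n$, $n\ge2$, is acyclic.
\end{abstract}

\section{Introduction}

In all that follows, $X\neq\{0\}$ is a real Hilbert space and $C$ is a nonempty subset of $X$. We use the terminology of \cite{BC}.

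\begin{definition}
A mapping $T:C\to X$ is
\begin{enumerate}
\item nonexpansive if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in C$;
\item firmly nonexpansive if $\|Tx-Ty\|^2\le\scal{x-y}{Tx-Ty}$ for all $x,y\in C$;
\item $k$-averaged, where $k>0$, if $T=(1-k)\Id+kN$ with $N:C\to X$ nonexpansive.
\end{enumerate}
The modulus of averagedness $k(T)$ is the infimum of all such $k$. We call $T$ averaged if $k(T)<1$.
\end{definition}

The firmly nonexpansive mappings on $X$ are the resolvents of maximally monotone operators. They include the proximal mappings $P_f:=(\Id+\partial f)^{-1}$ of proper lower semicontinuous convex functions $f$. Compositions of such mappings need not be firmly nonexpansive, but they are averaged \cite{OY}, and this is a main reason for working with averaged mappings.

The modulus was introduced by Bauschke, Bendit and Moursi \cite{BBM}, who computed it for a product of two linear projections. Song and Wang \cite{SW} used it to classify resolvents and proximal mappings. Luo, Song and Wang \cite{LSW} extended it to conically averaged mappings, and characterized the conically averaged matrices through their symmetric parts. This work passes from the factors to the modulus. We go in the other direction.

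\begin{definition}[factorization]
A factorization of $T:C\to X$ of length $m\ge1$ consists of a Hilbert space $H$ containing $X$ as a closed subspace, and firmly nonexpansive mappings $F_1,\dots,F_m:H\to H$, such that
$$(\forall x\in C)\quad Tx=F_m\cdots F_1x.$$
It is proximal if every $F_j$ is a proximal mapping. The least length of a factorization is denoted by $\lR(T)$, and that of a proximal factorization by $\lP(T)$, with $\inf\varnothing=+\infty$.
\end{definition}

The larger space cannot be dispensed with, since $-\frac12\Id$ on $\RR$ is not a composition of nondecreasing functions.

For linear mappings, products of orthogonal projections were studied by Kuo and Wu \cite{KW} and Oikhberg \cite{Oik}. Their numerical ranges lie in Stolz domains \cite{DD}, which excludes some averaged linear operators in infinite dimensions. In the nonlinear case, Ryu, Hannah and Yin \cite{RHY} showed that compositions of two firmly nonexpansive mappings do not exhaust the $(2/3)$-averaged ones. Murari, Furuya and Sch\"onlieb \cite{MFS} represent nonexpansive interpolants by one \emph{reflected} proximal mapping in a larger space; compare \cite{ALM}. They also describe work of Goujon, who interpolates finite nonexpansive data \emph{approximately} by compositions of proximal mappings \cite[Section 5.3.3]{MFS}. We are not aware of earlier results on exact factorizations of general nonlinear averaged mappings, or on their length.

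\emph{Our aim is to decide whether averaged mappings can be assembled from resolvents and from proximal mappings, and to count the factors. For resolvents the modulus gives the count:
$$\frac{k(T)}{1-k(T)}\le\lR(T)\le\Big\lceil\frac{\pi^2}{4(1-k(T))}\Big\rceil .$$
For proximal mappings it does not. Every nonexpansive $T$ satisfies the upper bound in
$$\frac{c\,k^2}{\varepsilon\log^2(1/\varepsilon)}\le\lP\big((1-\varepsilon)T\big)\le2\Big\lceil\frac{\pi^2}{4\varepsilon}\Big\rceil ,$$
and in infinite dimensions, for each $k\in(0,1/2]$, a single mapping with $k(T)\le k$ satisfies the lower bound for all $\varepsilon\in(0,1/2]$. Thus one resolvent can need almost as many proximal factors as the worst contraction.}

Section~\ref{s:aux} contains preliminaries. Sections~\ref{s:res} and~\ref{s:prox} prove the two upper bounds with sharp thresholds. Section~\ref{s:lower} proves the lower bound, which is our main result. In Section~\ref{s:lock} we exhibit a resolvent in the plane with no proximal factorization, and characterize the mappings on finite sets that have one. Section~\ref{s:acyclic} applies this to acyclic monotone operators.

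\section{Auxiliary results}\label{s:aux}

\begin{fact}[Kirszbraun--Valentine]\label{f:ext}\emph{\cite[Chapter 23]{BC}}
A firmly nonexpansive mapping from a subset of a Hilbert space $H$ to $H$ has a firmly nonexpansive extension to $H$.
\end{fact}

\begin{fact}[Moreau]\label{f:moreau}\emph{\cite[Chapter 12]{BC}}
Every proximal mapping has the form $\Id-\nabla g$, where $g$ is convex and Fr\'echet differentiable with nonexpansive gradient.
\end{fact}

All our proximal factors come from the next observation.

\begin{lemma}\label{l:step}
Let $S$ be a nonempty set, let $z,p:S\to H$ and let $\psi:S\to\RR$ satisfy
$$(\forall x,y\in S)\quad\psi(y)\ge\psi(x)+\scal{p(x)}{z(y)-z(x)}.$$
Then some proximal mapping on $H$ sends $z(x)+p(x)$ to $z(x)$ for every $x\in S$.
\end{lemma}
\begin{proof}
The function $f:=\sup_{x}\big(\psi(x)+\scal{p(x)}{\cdot-z(x)}\big)$ is convex and lower semicontinuous. It satisfies $f(z(x))=\psi(x)$ and $p(x)\in\partial f(z(x))$.
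\end{proof}

Given a factorization, we write $z_j:=F_j\cdots F_1$, with $z_0$ the inclusion. When two points $x,y$ are fixed, $\Delta z$ stands for $z(x)-z(y)$. For $m\ge2$ put
$$r_m:=\cos^m(\pi/m).$$
Then $r_m\ge1-\pi^2/(2m)$ by Bernoulli's inequality, and $1-r_m\sim\pi^2/(2m)$ as $m\to\infty$.

\begin{lemma}\label{l:loss}
Let $T:C\to X$ have a factorization of length $m$, and let $x,y\in C$. Then:
\begin{enumerate}
\item $\sum_{j=1}^m\|\Delta z_j-\Delta z_{j-1}\|^2\le\|x-y\|^2-\|Tx-Ty\|^2$.
\item $k(T)\le m/(m+1)$.
\item If $x\ne y$ and $Tx-Ty=-L(x-y)$ with $L>0$, then $m\ge3$ and $L\le r_m$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i): Add the inequalities $\|\Delta z_j-\Delta z_{j-1}\|^2\le\|\Delta z_{j-1}\|^2-\|\Delta z_j\|^2$.

(ii): By (i) and Cauchy--Schwarz, $\|\Delta(\Id-T)\|^2\le m(\|x-y\|^2-\|\Delta T\|^2)$. This says that $T$ is $m/(m+1)$-averaged.

(iii): No $\Delta z_j$ vanishes. The angle $\theta_j$ between $\Delta z_{j-1}$ and $\Delta z_j$ satisfies $\|\Delta z_j\|\le\cos\theta_j\,\|\Delta z_{j-1}\|$, so $\theta_j<\pi/2$. Since $\sum\theta_j\ge\pi$, we have $m\ge3$. As $\log\cos$ is concave and decreasing on $[0,\pi/2)$, we get $L\le\prod\cos\theta_j\le r_m$.
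\end{proof}

\begin{remark}\label{r:calc}
Adding a constant to $T$ does not change $\lP(T)$, because $P_f+v$ is a proximal mapping. The mappings on $X$ with $\lP<+\infty$ are closed under composition. They are also closed under convex combinations $\sum\omega_iT_i$: embed $X$ by $x\mapsto(\sqrt{\omega_i}\,x)_i$, run the factorizations in parallel, and project onto the image of $X$.
\end{remark}

\section{Factorization into resolvents}\label{s:res}

Rotating a displacement through a second copy of the space is the idea of Alexander's leapfrog lemma \cite{Alex}. We carry out the rotation along a polygonal spiral.

\begin{theorem}[\textbf{converse of the composition theorem}]\label{t:res}
Let $T:C\to X$ and $m\ge2$. If $k(T)\le(1+r_m)/2$, then $T$ has a factorization of length $m$ on $X\times X$. No larger threshold has this property, whatever space $H$ is allowed.

Consequently, $\lR(T)<+\infty$ if and only if $T$ is averaged, in which case
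$$\frac{k(T)}{1-k(T)}\le\lR(T)\le\Big\lceil\frac{\pi^2}{4(1-k(T))}\Big\rceil.$$
\end{theorem}
\begin{proof}
Write $T=(1-k)\Id+kN$ with $k:=(1+r_m)/2$ and $N$ nonexpansive. Put $u:=(\Id+N)/2$ and $w:=(\Id-N)/2$. Then
$$\Id=u+w,\qquad T=u-r_mw,\qquad\scal{\Delta u}{\Delta w}\ge0.$$
Identify $X\times X$ with $X+\mathrm iX$, with its real inner product. Let $\theta:=\pi/m$ and
$$c_j:=(e^{\mathrm i\theta}\cos\theta)^j,\qquad z_j:=u+c_jw .$$
Then $z_0=\Id$ and $z_m=T$. The number $c_{j-1}-c_j=-\mathrm i\,e^{\mathrm ij\theta}\sin\theta\cos^{j-1}\theta$ is orthogonal to $c_j$ in $\mathbb C=\RR^2$. Its real part is $a_j:=\sin(j\theta)\sin\theta\cos^{j-1}\theta\ge0$. Hence
$$\scal{\Delta z_j}{\Delta z_{j-1}-\Delta z_j}=a_j\scal{\Delta u}{\Delta w}\ge0.$$
Thus $z_{j-1}(x)\mapsto z_j(x)$ is well defined and firmly nonexpansive, and Fact~\ref{f:ext} provides $F_j$.

For sharpness, apply Lemma~\ref{l:loss}(iii) to $T=-L\Id$ on $X$, whose modulus is $(1+L)/2$. The displayed bounds follow from Lemma~\ref{l:loss}(ii) and $r_m\ge1-\pi^2/(2m)$.
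\end{proof}

\begin{remark}\label{r:grad}
If $N=2P_f-\Id$, then $w(x)\in\partial f(u(x))$. Lemma~\ref{l:step} with $\psi:=a_j\,f\circ u$ shows that the factors above can be taken proximal. With Remark~\ref{r:calc}, this gives $\lP((1-\lambda)\Id+\lambda P_f)<+\infty$ for every $\lambda\in(0,2)$. On $\RR$ every averaged mapping is of this form.
\end{remark}

\section{Factorization into proximal mappings}\label{s:prox}

For Banach contractions, proximal mappings do as well as resolvents in the worst case. The potential $\|x\|^2-\|Nx\|^2$ used below is in the spirit of the explicit proof of Kirszbraun's theorem in \cite{ALM}.

\begin{theorem}[\textbf{Banach contractions}]\label{t:prox}
Let $m\ge2$ be even, and let $T:C\to X$ be $L$-Lipschitz with $L\le r_m$. Then $T$ has a proximal factorization of length $m$ on $X\times X$. The threshold $r_m$ is sharp. In particular, every $(1-\varepsilon)$-Lipschitz mapping, $0<\varepsilon\le1$, satisfies
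$$\lP(T)\le2\lceil\pi^2/(4\varepsilon)\rceil .$$
\end{theorem}
\begin{proof}
If $m=2$, then $T$ is constant and there is nothing to prove. Let $m\ge4$ and $\theta:=\pi/m$, and write $T=r_mN$ with $N$ nonexpansive.

For $1\le j\le m/2$, let $F_j$ be the projection onto the subspace $\{(\cos(j\theta)y,\sin(j\theta)y)\mid y\in X\}$. These factors send $(x,0)$ to $\cos^{m/2}\theta\,(0,x)$.

For $m/2\le j\le m$, put $\varphi:=(j-m/2)\theta\in[0,\pi/2]$ and
$$z_j(x):=\cos^j\theta\,(\sin\varphi\,Nx,\ \cos\varphi\,x).$$
Then $z_m(x)=(Tx,0)$. For $j>m/2$ we have
$$p(x):=z_{j-1}(x)-z_j(x)=\sin\theta\cos^{j-1}\theta\,(-\cos\varphi\,Nx,\ \sin\varphi\,x).$$
Let $\gamma:=\sin\theta\cos^{2j-1}\theta\sin\varphi\cos\varphi\ge0$ and $\psi(x):=\frac\gamma2(\|x\|^2-\|Nx\|^2)$. Then
$$\psi(y)-\psi(x)-\scal{p(x)}{z_j(y)-z_j(x)}=\tfrac\gamma2\big(\|y-x\|^2-\|Ny-Nx\|^2\big)\ge0,$$
so Lemma~\ref{l:step} provides $F_j$. Sharpness follows from Lemma~\ref{l:loss}(iii).
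\end{proof}

\begin{example}[averaged matrices]\label{e:matrix}
An averaged matrix is the orthogonal direct sum of an identity matrix and a matrix of norm less than one. Hence it has a proximal factorization; compare \cite{KW,Oik}.
\end{example}

\section{A lower bound for mappings with small modulus}\label{s:lower}

The mapping $-L\Id$ that makes Theorem~\ref{t:prox} sharp has modulus close to $1$. In view of Theorem~\ref{t:res}, one might expect much shorter proximal factorizations when the modulus is small. We show that they need not exist.

The proof rests on circulation. Proximal mappings are gradients, so the circulation of $T$ around a loop must be built up by the interaction of different factors. We split it according to the time scale of the interaction, as in L\'evy's dyadic construction of area. We then rule out one time scale after another by corrugating the graph, in the manner of Nash \cite{Nash}.

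\subsection{Circulation at a given time scale}

Until Theorem~\ref{t:lower}, fix an integer $N\ge1$ and numbers $\kappa,\mu\in(0,1]$. Put $m:=16^N$, and let $X=\RR^{N+2}$ with orthonormal basis $o_1,\dots,o_{N+2}$. For $\zeta=(\zeta',\zeta'')\in X\times X$ write
$$\bar\zeta:=\zeta'+\zeta'',\qquad q(\zeta):=\scal{\zeta'}{\zeta''}.$$
A set $\Gamma\subset X\times X$ is monotone if $q(\zeta-\eta)\ge0$ for all $\zeta,\eta\in\Gamma$. In that case $\bar\zeta\mapsto\zeta''$ is well defined and firmly nonexpansive. A segment is \emph{horizontal} if $\zeta''$ is constant on it.

\begin{definition}
A $\Gamma$-system is a family $z_j=F_j\cdots F_1:X\to H$, $0\le j\le m$, with proximal mappings $F_j$ on a Hilbert space $H\supset X$, such that for some $\varepsilon\in[0,\mu/m]$,
$$(\forall\zeta\in\Gamma)\quad z_m(\bar\zeta)=(1-\varepsilon)(\bar\zeta-\kappa\zeta'').$$
\end{definition}

For a closed polygonal path $\gamma$ in $X\times X$ and Lipschitz mappings $v,w$ from $X$ to a Hilbert space, put
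$$[v,w]_\gamma:=\oint\scal{v(\bar\gamma)}{d\,w(\bar\gamma)}.$$
This form is bilinear and skew. If $\gamma$ bounds a planar polygon $R$, parametrized affinely, Stokes' formula gives
\begin{equation}\label{e:stokes}
[v,w]_{\partial R}=\iint_R\big(\scal{\partial_1v}{\partial_2w}-\scal{\partial_2v}{\partial_1w}\big).
\end{equation}
For a $\Gamma$-system and a power of two $b\le m$, define
$$W_b(\gamma):=\sum_{i=1}^{m/b}[z_{(i-1)b},z_{ib}]_\gamma .$$

\begin{lemma}\label{l:W}
Every $\Gamma$-system has the following properties.
\begin{enumerate}
\item $W_1=0$.
\item $|W_b(\gamma)-W_b(\gamma_1)|\le m\,\|\bar\gamma-\bar\gamma_1\|_\infty(\len\bar\gamma+\len\bar\gamma_1)$.
\item If $R$ is a polygon of parameter area $a$ in a plane $\zeta+\RR h+\RR e$, then
$$|W_b(\partial R)|\le2(m/b)\|\bar h\|\,\|\bar e\|\,a.$$
\item Let $b<m$. Suppose that $\gamma$ consists of horizontal segments in $\Gamma$, of total length $\lambda_1$, and of other segments whose images under $\zeta\mapsto\bar\zeta$ have total length $\lambda_2$. Then
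$$|W_{2b}(\gamma)-W_b(\gamma)|\le\big(\sqrt{2\mu b/m}\,\lambda_1+2\sqrt{m/b}\,\lambda_2\big)^2.$$
\item If $R\subset\Gamma$ is a parallelogram with sides $(s,0)$ and $(0,t)$, where $s\perp t$, then
$$|W_b(\partial R)|\le3\sqrt\mu\,\|s\|\,\|t\|.$$
\end{enumerate}
\end{lemma}
\begin{proof}
(i): By Fact~\ref{f:moreau}, $\scal{z_j}{dz_{j-1}}$ is the differential of $\frac12\|z_{j-1}\|^2-g(z_{j-1})$ for some $g$.

(ii): Integration by parts gives
$$[v,w]_\gamma-[v,w]_{\gamma_1}=\oint\scal{v(\bar\gamma)-v(\bar\gamma_1)}{d\,w(\bar\gamma)}-\oint\scal{w(\bar\gamma)-w(\bar\gamma_1)}{d\,v(\bar\gamma_1)},$$
and each $z_j$ is nonexpansive.

(iii): Apply \eqref{e:stokes}.

(iv): Let $Y:=(z_{ib}-z_{(i-1)b})_{i=1}^{m/b}$, a mapping into $H^{m/b}$. It is $2\sqrt{m/b}$-Lipschitz. For two points of a horizontal segment in $\Gamma$ we have $\Delta z_m=(1-\varepsilon)\Delta z_0$. Lemma~\ref{l:loss}(i) then gives
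\begin{equation}\label{e:horiz}
\|\Delta Y\|^2\le b\sum_{j=1}^m\|\Delta z_j-\Delta z_{j-1}\|^2\le2\mu(b/m)\|\Delta z_0\|^2 .
\end{equation}
Hence $\len(Y\circ\bar\gamma)\le\sqrt{2\mu b/m}\,\lambda_1+2\sqrt{m/b}\,\lambda_2$. The identity
$$[v_0,v_1]+[v_1,v_2]-[v_0,v_2]=[v_1-v_0,v_2-v_1]$$
shows that $W_b-W_{2b}=[v,w]$, where $v$ and $w$ collect the odd and the even entries of $Y$. Finally, $|[v,w]_\gamma|\le\len(v\circ\bar\gamma)\len(w\circ\bar\gamma)$.

(v): Put $M:=m/b$. At almost every point of $R$, let $a_i$ and $c_i$ be the derivatives of $z_{ib}$ in the directions $s$ and $t$. By \eqref{e:stokes}, the integrand for $W_b(\partial R)$ is
$$\sum_{i=1}^M\big(\scal{a_{i-1}}{c_i}-\scal{c_{i-1}}{a_i}\big)=\scal{a_M}{c_M}-\scal{a_0}{c_0}-\sum_{i=1}^M\scal{c_{i-1}+c_i}{a_i-a_{i-1}}.$$
The first two terms on the right are multiples of $\scal st=0$. Moreover $\|c_i\|\le\|t\|$, while \eqref{e:horiz} and Cauchy--Schwarz give $\sum\|a_i-a_{i-1}\|\le\sqrt{2\mu}\,\|s\|$.
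\end{proof}

\subsection{Corrugations}

For $0\le p\le N$ put $b_p:=16^{N-p}$ and $L_p:=4^p\mu^{-1/4}$. Then
\begin{equation}\label{e:scales}
m/b_p=\sqrt\mu\,L_p^2,\qquad\mu b_p/m=\sqrt\mu/L_p^2 .
\end{equation}

\begin{definition}
A frame of generation $p$ is a pair $h,e\in X\times X$, with all four components in $\operatorname{span}\{o_1,\dots,o_{p+2}\}$, such that
$$q(h)=q(e)=1,\qquad\scal{e''}{h'}=0,\qquad\theta:=\scal{h''}{e'}\in\{-1,1\},$$
$$\|h'\|,\|e'\|\le2L_p,\qquad\|h''\|\le1/L_p,\qquad\|e''\|\le5/L_p .$$
A cell of generation $p$ is a parallelogram $\Pi=\zeta+[0,s]h+[0,s]e$ with such a frame. Its size is $|\Pi|:=s^2$.
\end{definition}

Since $q(\sigma h+\lambda e)=\sigma^2+\theta\sigma\lambda+\lambda^2$, the form $q$ is positive definite on the plane of a frame.

\begin{lemma}[corrugation]\label{l:corr}
Let $(h,e)$ be a frame of generation $p<N$. With $L:=L_{p+1}$ and $o:=o_{p+3}$, put
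$$f_\pm:=(e'\pm Lo,\ \pm o/L),\qquad v:=(0,e'').$$
\begin{enumerate}
\item Each pair $(f_\pm,\ h-\theta f_\pm)$ is a frame of generation $p+1$.
\item Let $\tau>0$, and let $c$ be a polygonal path with the periodically repeated steps $\tau f_+,\tau v,\tau f_-,\tau v$, whose sum is $2\tau e$. Then $q(\zeta-\eta)\ge0$ for all points $\zeta,\eta$ of the surface $c+\RR h$. Equality for distinct points is possible only if both lie in one face parallel to $h$ and $v$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i): For $f=f_\pm$ we have $q(f)=1$, $\scal{f''}{h'}=0$ and $\scal{h''}{f'}=\theta$. Therefore
$$q(h-\theta f)=1,\qquad\scal{h''-\theta f''}{f'}=0,\qquad\scal{f''}{h'-\theta f'}=-\theta.$$
Since $L=4L_p$, we also have $\|f'\|\le6L_p\le 2L$, $\|h'-\theta f'\|\le2L$, $\|f''\|=1/L$ and $\|h''-\theta f''\|\le5/L$.

(ii): After exchanging the points if necessary,
$$\zeta-\eta=\sigma h+(\lambda e'+yLo,\ \nu e''+yo/L).$$
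Here $\lambda\ge0$ and $\nu\ge0$ are the amounts of $f_\pm$-steps and of $v$-steps between the two points. Thus
$$q(\zeta-\eta)=\sigma^2+\theta\sigma\lambda+\lambda\nu+y^2.$$
If $\nu<\tau$, at most one $f_\pm$-step contributes, so $|y|=\lambda$. If $\nu\ge\tau$, then $\lambda\le\nu+\tau\le2\nu$. In both cases $\lambda\nu+y^2\ge\lambda^2/2$, whence
$$q(\zeta-\eta)\ge(\sigma+\theta\lambda/2)^2+\lambda^2/4.$$
The right side vanishes only if $\lambda=\sigma=0$.
\end{proof}

We call the faces parallel to $h$ and $v$ \emph{null}, and the other faces \emph{slanted}.

\begin{proposition}\label{p:ind}
Let $K:=6\cdot10^4$, let $\Pi$ be a cell of generation $p$, and let $\delta>0$. There is a monotone set $\Gamma$ within distance $\delta$ of $\Pi$, such that $\partial\Pi$ is within distance $\delta$ of $\Gamma$ and every $\Gamma$-system satisfies
$$|W_{b_p}(\partial\Pi)|\le K(N-p)\sqrt\mu\,|\Pi|+\delta.$$
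\end{proposition}
\begin{proof}
We use downward induction on $p$. For $p=N$, take $\Gamma=\partial\Pi$ and use Lemma~\ref{l:W}(i).

Let $p<N$, and let $\Pi$ have frame $(h,e)$ and side $s$. By Lemma~\ref{l:W}(ii) and (iii), two operations change $W_b$ arbitrarily little, uniformly over all systems. We may replace a loop by a uniformly close loop of bounded length, and we may discard a polygonal part of small area from a fixed surface. We call such changes negligible.

\emph{Step 1: the pieces.} Remove short ends from the sides of $\Pi$, which leaves four disjoint segments. Let $\Pi^\circ$ be a slightly smaller concentric cell, of side $s^\circ$. Take the path $c$ of Lemma~\ref{l:corr}, starting at the base corner of $\Pi^\circ$ and running through an integer number $s^\circ/(2\tau)$ of periods. Put $\Sigma:=c+[0,s^\circ]h$.

As $\tau\to0$, the surface $\Sigma$ tends to $\Pi^\circ$, and $\partial\Sigma$ tends uniformly to $\partial\Pi^\circ$ with bounded length. So we can make the passage from $\partial\Pi$ to $\partial\Sigma$ negligible. Since $q$ is positive definite on the plane of $\Pi$, we can also arrange that $q(\zeta-\eta)>0$ whenever $\zeta\in\Sigma$ and $\eta\in\partial\Pi$. Fix such a $\tau$, with $\Sigma$ within $\delta/2$ of $\Pi$.

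The null faces have total parameter area $|\Pi^\circ|$, and so do the slanted faces. The change of basis from $(h,f_\pm)$ to $(f_\pm,h-\theta f_\pm)$ preserves area. Hence the interiors of the slanted faces contain finitely many disjoint cells $\Pi_i$ of generation $p+1$ that leave a negligible remainder, and $\sum|\Pi_i|\le|\Pi|$.

The four segments, the null faces and the cells $\Pi_i$ are our \emph{pieces}. They are compact and finite in number, and $q(\zeta-\eta)>0$ for points in different pieces. Therefore, if we choose a monotone set sufficiently near each piece, the union $\Gamma$ of these sets is monotone. We now make these choices.

\emph{Step 2: the four segments.} Each has the form $\zeta+[0,s_1]g$, where $g\in\{h,e\}$. For a large integer $J$ and $\rho:=s_1/J$, choose the union of the horizontal segments
$$\zeta+\{(\sigma g',\,i\rho g'')\mid i\rho\le\sigma\le(i+1)\rho\},\qquad0\le i<J .$$
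It is monotone because $q(g)>0$. Joining these segments in order, on all four sides, gives a staircase loop that differs negligibly from $\partial\Pi$. If the removed ends are short enough, Lemma~\ref{l:W}(iv) applies to it with $\lambda_1\le8sL_p$ and $\lambda_2\le13s/L_p$.

For $b\in\{b_p/16,\,b_p/8,\,b_p/4,\,b_p/2\}$, equation \eqref{e:scales} shows that the resulting bound is at most $(112\mu^{1/4}s)^2$. Up to a negligible error, therefore,
\begin{equation}\label{e:sides}
|W_{b_p}(\partial\Pi)-W_{b_{p+1}}(\partial\Pi)|\le4\cdot112^2\sqrt\mu\,|\Pi| .
\end{equation}

\emph{Step 3: the null faces.} Near a null face $\zeta+[0,s^\circ]h+[0,\tau]v$, take the horizontal segments of a fine staircase along $h$ and add $[0,\tau]v$ to them. This set is monotone because $\scal{e''}{h'}=0$.

Adding $[0,\tau]v$ to the whole staircase gives a surface whose boundary differs negligibly from that of the face. It consists of parallelograms in the directions $(h',0),v$, which lie in $\Gamma$, and of parallelograms in the directions $(0,h''),v$. Each kind has the same total parameter area as the face. By Lemma~\ref{l:W}(v) and (iii), their contributions to $|W_{b_{p+1}}|$ per unit of parameter area are at most
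$$3\sqrt\mu\,\|h'\|\,\|e''\|\le30\sqrt\mu\qquad\text{and}\qquad2(m/b_{p+1})\|h''\|\,\|e''\|\le160\sqrt\mu .$$
So the null faces together contribute at most $190\sqrt\mu\,|\Pi|$, up to a negligible error.

\emph{Step 4: the cells.} Near each $\Pi_i$ take the set given by the induction hypothesis, with a very small $\delta$. These cells contribute at most $K(N-p-1)\sqrt\mu\,|\Pi|$ to $|W_{b_{p+1}}|$, up to a negligible error.

The quantity $W_{b_{p+1}}(\partial\Sigma)$ is additive over subdivisions of $\Sigma$. Combine Steps 3 and 4 with \eqref{e:sides}, and note that $4\cdot112^2+190<K$.
\end{proof}

\subsection{The main result}

\begin{theorem}[\textbf{small modulus, long proximal factorizations}]\label{t:lower}
There is an absolute constant $c>0$ such that the following hold for every $k\in(0,1/2]$.
\begin{enumerate}
\item For every $N\ge1$ there is $T_N:\RR^{N+2}\to\RR^{N+2}$ with $k(T_N)\le k$ such that
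$$\lP\big((1-\varepsilon)T_N\big)>16^N\quad\text{whenever}\quad0\le\varepsilon\le\frac{k^2}{4K^2N^2\,16^N}.$$
\item If $X$ is infinite-dimensional, there is $T:X\to X$ with $k(T)\le k$ such that
$$\big(\forall\varepsilon\in(0,1/2]\big)\quad\frac{c\,k^2}{\varepsilon\log^2(1/\varepsilon)}\le\lP\big((1-\varepsilon)T\big)\le2\Big\lceil\frac{\pi^2}{4\varepsilon}\Big\rceil ,$$
although $\lR((1-\varepsilon)T)=1$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i): Take $\kappa:=2k$ and $\sqrt\mu:=\kappa/(4KN)$, so that the stated range of $\varepsilon$ is $[0,\mu/m]$. The pair
$$h:=(L_0o_1,\ o_1/L_0),\qquad e:=(L_0(o_1+o_2),\ o_2/L_0)$$
is a frame of generation $0$ with $\theta=1$. Let $\Pi:=[0,1]h+[0,1]e$, and let $\Gamma$ be given by Proposition~\ref{p:ind}. Every $\Gamma$-system satisfies
$$|W_m(\partial\Pi)|\le\kappa/4+\delta.$$

On the other hand, $z_m$ is nonexpansive and $\partial\Pi$ is within $\delta$ of $\Gamma$. Hence $z_m(\bar\zeta)=(1-\varepsilon)(\bar\zeta-\kappa\zeta'')+O(\delta)$ on $\partial\Pi$. Consequently
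\begin{align*}
W_m(\partial\Pi)&=-\oint_{\partial\Pi}\scal{z_m(\bar\zeta)}{d\bar\zeta}\\
&=(1-\varepsilon)\kappa\big(\scal{h''}{e'}-\scal{e''}{h'}\big)+O(\delta)\ \ge\ \kappa/2+O(\delta),
\end{align*}
where the implied constants depend only on $\Pi$. For small $\delta$, then, there is no $\Gamma$-system.

By Fact~\ref{f:ext}, extend $\bar\zeta\mapsto\zeta''$ to a firmly nonexpansive mapping $D$ on $\RR^{N+2}$. Then $T_N:=\Id-\kappa D$ is $(\kappa/2)$-averaged. A proximal factorization of $(1-\varepsilon)T_N$ of length at most $m$, padded with identities, would be a $\Gamma$-system.

(ii): By Remark~\ref{r:calc} we may assume $T_N0=0$. Let $T$ act as $T_1,T_2,\dots$ on mutually orthogonal subspaces of $X$, and as the identity on the orthogonal complement of their sum. Then $k(T)\le k$, so $(1-\varepsilon)T$ is firmly nonexpansive. A factorization of $(1-\varepsilon)T$ is also one of each $(1-\varepsilon)T_N$.

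Let $N\ge0$ be the largest integer with $4K^2N^216^N\varepsilon\le k^2$. Then $N\le\log_{16}(1/\varepsilon)$, and (i) gives
$$\lP\big((1-\varepsilon)T\big)\ge16^N>\frac{k^2}{64K^2(N+1)^2\varepsilon}.$$
This yields the lower bound. The upper bound is Theorem~\ref{t:prox}.
\end{proof}

\begin{remark}
We do not know whether the factor $\log^2(1/\varepsilon)$ can be removed, or what the optimal order is in a fixed finite dimension.
\end{remark}

\section{Interlocked sets}\label{s:lock}

We now look at $\varepsilon=0$. Here the obstruction already appears in the plane, and on finite sets it can be described completely.

\begin{definition}
A finite family $(C_a)$ of at least two nonempty subsets of $X$ is separable if there are continuous affine functions $\varphi_a$, not all equal, such that $\varphi_a>\varphi_b$ on $C_a$ whenever $\varphi_a\ne\varphi_b$. Otherwise it is interlocked.
\end{definition}

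A family remains interlocked when its members are enlarged, or mapped into another space by a continuous affine injection.

\begin{lemma}\label{l:lock}
Let $g$ be convex and Fr\'echet differentiable on a Hilbert space $H\supset X$. If $\nabla g$ is constant on each member of an interlocked family in $X$, then it is constant on their union.
\end{lemma}
\begin{proof}
The tangent affine functions of $g$ at the points of $C_a$ have the same slope, so they are one function $\varphi_a$. We have $\varphi_b\le g=\varphi_a$ on $C_a$. Equality at a point forces $\varphi_b=\varphi_a$, by differentiability. Thus the family is separable unless all $\varphi_a$ coincide.
\end{proof}

\begin{proposition}\label{p:lock}
Let $T:C\to X$ with $\lP(T)<+\infty$. If $\Id-T$ is constant on each member of an interlocked family of subsets of $C$, then it is constant on their union.
\end{proposition}
\begin{proof}
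By Lemma~\ref{l:loss}(i), every $z_{j-1}-z_j$ is constant on each member. Suppose that $z_{j-1}=\Id+w$ on the union. Write $F_j=\Id-\nabla g$ and apply Lemma~\ref{l:lock} to $g(\cdot+w)$. It follows that $z_j$ is again a translation on the union. Now use induction on $j$.
\end{proof}

The next configuration is the pinwheel familiar from nonregular subdivisions; see \cite{JR}.

\begin{example}[pinwheel]\label{e:pin}
In $\RR^2$, with indices modulo $3$, let $\nu_j:=(\cos\frac{2\pi j}3,\sin\frac{2\pi j}3)$. Choose $d_j$ with $d_j-d_{j+1}=\nu_j$, and put
$$K_j:=\{x\mid\scal{\nu_j}{x}\ge3/2,\ \scal{\nu_{j-1}}{x}\le1/2\}.$$
Then:
\begin{enumerate}
\item There is a firmly nonexpansive $D:\RR^2\to\RR^2$ with $D=d_j$ on $K_j$.
\item There are finite sets $K_j^0\subset K_j$ that are interlocked.
\end{enumerate}
\end{example}
\begin{proof}
(i): For $x\in K_j$ and $y\in K_{j+1}$ we have $\scal{\nu_j}{x-y}\ge1=\|\nu_j\|^2$. Apply Fact~\ref{f:ext}.

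(ii): Suppose that affine functions satisfy $\varphi_j\ge\varphi_i$ on $K_j$ for all $i,j$. Then $\chi_j:=\varphi_j-\varphi_{j+1}$ is nonnegative on $K_j$ and nonpositive on $K_{j+1}$. Let $t_j\perp\nu_j$ with $\scal{\nu_{j+1}}{t_j}>0$. This is a recession direction of both sets, so $\chi_j=\beta_j\scal{\nu_j}{\cdot}+\chi_j(0)$ for some $\beta_j$. Moreover,
$$\tfrac32\beta_j+\chi_j(0)\ge0\ge\tfrac12\beta_j+\chi_j(0).$$
Hence $\beta_j\ge0$ and $\chi_j(0)\le-\beta_j/2$. Since $\sum\chi_j=0$, all $\chi_j$ vanish.

Now consider the unit sphere in the six-dimensional space of triples with $\varphi_0=0$. The conditions $\varphi_j(x)\ge\varphi_i(x)$, $x\in K_j$, define closed subsets of it with empty intersection. By compactness, finitely many of them have empty intersection.
\end{proof}

\begin{corollary}
Every averaged mapping on $X$ has a proximal factorization if and only if $\dim X=1$. If $\dim X\ge2$, there are counterexamples of arbitrarily small modulus.
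\end{corollary}
\begin{proof}
For $\dim X=1$, see Remark~\ref{r:grad}. Otherwise extend $D$ from a plane to $X$, and apply Proposition~\ref{p:lock} to $\Id-\kappa D$, where $0<\kappa\le1$.
\end{proof}

On finite sets, interlocking is the only obstruction. The repeated separation in the proof is analogous to the recursive regularity of Jaume and Rote \cite{JR}.

\begin{theorem}[\textbf{characterization on finite sets}]\label{t:finite}
Let $C$ be finite, let $T:C\to X$, and let $C_1,\dots,C_r$ be the level sets of $\Id-T$. Then $T$ has a proximal factorization if and only if $k(T)<1$ and no subfamily of $(C_a)$ is interlocked.
\end{theorem}
\begin{proof}
``$\Rightarrow$'': Use Lemma~\ref{l:loss}(ii) and Proposition~\ref{p:lock}.

``$\Leftarrow$'': Let $\Id-T=d_a$ on $C_a$, and put $H:=X\oplus\ell^2$. Call $(w_a)\in H^r$ \emph{reachable} if some composition of proximal mappings translates each $C_a$ by $w_a$. Lemma~\ref{l:step} gives the following rule.

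\smallskip\noindent
$(*)$ Let $(w_a)$ be reachable, and let $\psi_a$ be affine functions with gradients $p_a$. If $\psi_a\ge\psi_b$ on $C_a+w_a-p_a$ for all $a,b$, then $(w_a-p_a)$ is reachable.

\smallskip
\emph{Step 1: separating the level sets.} We claim that there are arbitrarily small reachable $w_a=\xi_a+y_a$, with $\xi_a\in X$ and linearly independent $y_a\in\ell^2$.

We refine a partition of the indices into groups. Throughout, $w_a$ has a common value $\xi_G+y_G$ on each group $G$, and the $y_G$ are independent. Start with one group and a small translation.

If a group $G$ has at least two indices, let $(\varphi_a)_{a\in G}$ separate its level sets. Put $\varphi_a:=0$ for $a\notin G$. Let $(y_{G'}^*)$ be the basis dual to $(y_{G'})$ in its span. For $a$ in any group $G'$, set
$$\psi_a(x+y):=\varphi_a(x-\xi_G)+M\scal{y_{G'}^*}{y}\qquad(x\in X,\ y\in\ell^2).$$
Split $G$ according to equality of the $\varphi_a$. For large $M$, we have $\psi_a>\psi_b$ on $C_a+w_a$ whenever $a$ and $b$ lie in different new groups.

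Choose orthonormal vectors in $\ell^2$, one for each new group and orthogonal to all $y_{G'}$, and add the corresponding linear functional to each $\psi_a$. This does not affect the strict inequalities. So $(*)$ applies to the functions $\tau\psi_a$ for all small $\tau>0$, and the $\ell^2$-components of the new groups are independent. After finitely many steps all groups are singletons.

\emph{Step 2: a path along which distances decrease.} Since $k(T)<1$, the mapping $T$ strictly decreases distances between different level sets. We can therefore take the $\xi_a$ so small that
\begin{equation}\label{e:strict}
\|Tx-Tx'\|<\|x+\xi_a-x'-\xi_b\|\qquad(x\in C_a,\ x'\in C_b,\ a\ne b).
\end{equation}
Let $\delta_a:=d_a+\xi_a$. For $s\in[0,1]$ define the positive definite matrix $Q(s)$ by
$$Q_{ab}(s):=\scal{y_a}{y_b}+s(1-s)\scal{\delta_a}{\delta_b}.$$
Let $\Omega(s)$ be a continuous skew matrix, to be chosen below. Let $Y(s):\RR^r\to\ell^2$, with columns $y_a(s)$, solve
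$$\dot Y=YQ^{-1}(\dot Q/2+\Omega),\qquad y_a(0)=y_a.$$
The matrices $Y^*Y$ and $Q$ solve the same linear initial value problem, so they are equal. Hence $\scal{y_a}{\dot y_b}=\dot Q_{ab}/2+\Omega_{ab}$.

For $x\in C_a$ put $z(s,x):=x+\xi_a-s\delta_a+y_a(s)$. Its velocity is $-p_a(s)$, where $p_a:=\delta_a-\dot y_a$. For $x,x'$ as in \eqref{e:strict}, the function $\|z(s,x)-z(s,x')\|^2$ is affine in $s$, with slope
$$\|Tx-Tx'\|^2-\|x+\xi_a-x'-\xi_b\|^2<0.$$

\emph{Step 3: the choice of $\Omega$.} For $x\in C_a$ we have $\scal{p_a-p_b}{z(s,x)}=\beta_{ab}(s,x)+\Omega_{ab}(s)$, where
$$\beta_{ab}(s,x):=\scal{\delta_a-\delta_b}{x+\xi_a-s\delta_a}+(\dot Q_{ab}-\dot Q_{aa})/2$$
does not depend on $\Omega$. Let $\alpha_{ab}(s):=\min_{x\in C_a}\beta_{ab}(s,x)$. The negative slope in Step 2 means that $\alpha_{ab}+\alpha_{ba}>0$ for $a\ne b$. With $\Omega_{ab}:=(\alpha_{ba}-\alpha_{ab})/2$ we obtain
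$$\scal{p_a(s)-p_b(s)}{z(s,x)}>0\qquad(x\in C_a,\ a\ne b,\ 0\le s\le1).$$
By compactness, this persists when the velocities are replaced by difference quotients over a sufficiently fine partition of $[0,1]$. Rule $(*)$, with linear $\psi_a$, then leads in finitely many steps to $z(1,x)=Tx+y_a(1)$. A final projection onto $X$ completes the factorization.
\end{proof}

\section{Acyclic monotone operators}\label{s:acyclic}

Asplund \cite{Asp} decomposed monotone operators into a subdifferential and an irreducible, or acyclic, part. Skew matrices are acyclic. Borwein and Wiersma \cite{BW} gave an explicit nonlinear example, and Shugart \cite{Shu} recently showed that a sum of acyclic operators need not be acyclic.

\begin{definition}
A continuous monotone operator $A:\RR^n\to\RR^n$ is acyclic if every convex function $g:\RR^n\to\RR$ for which $A-\partial g$ is monotone is affine.
\end{definition}

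By the characterization in \cite[Section 4.4]{LSW}, a cocoercive matrix vanishes on the kernel of its symmetric part. So the only cocoercive acyclic matrix is $0$. We show that this has no nonlinear counterpart, and that acyclicity is in fact the typical behavior.

\begin{lemma}\label{l:ac}
Let $A:\RR^n\to\RR^n$ be continuous, let $g:\RR^n\to\RR$ be convex, and suppose that $A-\partial g$ is monotone. Then $g$ is differentiable, and $Ax=Ay$ implies $\nabla g(x)=\nabla g(y)$.
\end{lemma}
\begin{proof}
Let $p,p'\in\partial g(x)$ and $y:=x+t(p-p')$ with $t>0$. Monotonicity of $A-\partial g$ and of $\partial g$ gives $\|p-p'\|^2\le\scal{Ay-Ax}{p-p'}$. Letting $t\to0$ yields $p=p'$.

If $Ax=Ay$, then $\scal{\nabla g(x)-\nabla g(y)}{x-y}\le0$. Hence the tangent function of $g$ at $x$ also touches $g$ at $y$, and the gradients agree.
\end{proof}

Let $\mathcal M_n$ be the space of continuous monotone operators on $\RR^n$ with locally uniform convergence. It is completely metrizable.

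\begin{theorem}[\textbf{acyclic operators are typical}]
Let $n\ge2$. Then:
\begin{enumerate}
\item There is a nonconstant firmly nonexpansive acyclic operator on $\RR^n$.
\item The acyclic operators form a dense $G_\delta$ subset of $\mathcal M_n$.
\end{enumerate}
In particular, the gradient of every differentiable convex function on $\RR^n$ is a locally uniform limit of acyclic operators.
\end{theorem}
\begin{proof}
(i): Let $A(x,y):=(Dx,0)$ on $\RR^2\times\RR^{n-2}$, with $D$ from Example~\ref{e:pin}. Suppose that $A-\partial g$ is monotone. By Lemmas~\ref{l:ac} and~\ref{l:lock}, $g$ agrees with one affine minorant on all the sets $K_j\times\RR^{n-2}$. Their convex hull is $\RR^n$, so $g$ is affine.

(ii): For distinct rational points $a,b$ and an integer $l\ge1$, let $E$ be the set of $A\in\mathcal M_n$ that admit a convex $g$ with
$$A-\partial g\ \text{ monotone}\qquad\text{and}\qquad\scal{\nabla g(a)-\nabla g(b)}{a-b}\ge1/l .$$
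The operators that are not acyclic form the union of these countably many sets. We show that each is closed and has empty interior.

Let $A_i\to A$ with $A_i\in E$, and normalize the corresponding $g_i$ by $g_i(0)=0$ and $\nabla g_i(0)=0$. Then $0\le g_i(x)\le\scal{A_ix-A_i0}{x}$, so a subsequence converges locally uniformly to a convex function $g$. By Attouch's theorem \cite[Theorem 12.35]{RW}, the graphs of $\nabla g_i$ converge to that of $\partial g$. Hence $A-\partial g$ is monotone and $g$ is differentiable. The gradients $\nabla g_i$ are locally uniformly bounded, so they converge pointwise to $\nabla g$. Thus $A\in E$.

Next we approximate a given $A\in\mathcal M_n$ from outside $E$. After adding a small multiple of $\Id$, we may assume that $A$ is strictly monotone. Let $Z$ be a fine finite net in a large ball, disjoint from the line through $a$ and $b$. Every $\tilde A\in\mathcal M_n$ that agrees with $A$ on $Z$ is close to $A$. To see this, use
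$$\scal{\tilde Ax-Ax}{z-x}\le\scal{Az-Ax}{z-x}$$
for a point $z\in Z$ near $x$, with $z-x$ almost in the direction of $\tilde Ax-Ax$.

Let $e:=(b-a)/\|b-a\|$ and choose a unit vector $e^\perp\perp e$. Subdivide the segment as $a=x_0,\dots,x_J=b$. Put $u_i:=Ax_i$, and
$$\rho_i:=\scal{u_{i+1}-u_i}{e}>0,\qquad f_i:=e^\perp-\frac{\scal{u_{i+1}-u_i}{e^\perp}}{\rho_i}\,e,$$
$$u_{i,0}:=u_{i+1},\qquad u_{i,1}:=u_i,\qquad u_{i,2}:=\frac{u_i+u_{i+1}}2-\frac{\sqrt3}2\rho_ie^\perp .$$
Prescribe $\tilde A:=A$ on $Z$ and at the points $x_i$. For a small $s>0$, prescribe also
$$\tilde A\Big(\frac{x_i+x_{i+1}}2+s(\alpha e+\beta f_i)\Big):=u_{i,j}\qquad\text{for }(\alpha,\beta)\in K_j^0 .$$
This places a small pinwheel at each midpoint.

We check that $\scal{\Delta\tilde A}{\Delta x}>0$ for all pairs of these finitely many points with $\Delta\tilde A\ne0$.
\begin{itemize}
\item Within one pinwheel, the inner products of $u_{i,j}-u_{i,j+1}$ with $e$ and $f_i$ form the vector $\rho_i\nu_j$. So Example~\ref{e:pin}(i) applies.
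\item For the other pairs outside $Z$, the inequality holds when $s$ is small, because $\scal{u_i}{e}<\scal{u_{i,2}}{e}<\scal{u_{i+1}}{e}$.
\item For pairs involving $Z$, it follows from strict monotonicity and continuity of $A$, once the subdivision is fine and $s$ is small.
\end{itemize}
Hence a small positive multiple of the data is firmly nonexpansive, and Fact~\ref{f:ext} extends $\tilde A$ to an element of $\mathcal M_n$.

If $\tilde A-\partial g$ is monotone, Lemmas~\ref{l:ac} and~\ref{l:lock} give $\nabla g(x_i)=\nabla g(x_{i+1})$ for every $i$. Therefore $\nabla g(a)=\nabla g(b)$, and $\tilde A\notin E$. Baire's theorem finishes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Alex} R. Alexander, Lipschitzian mappings and total mean curvature of polyhedral surfaces I, \emph{Trans. Amer. Math. Soc.} 288 (1985).
\bibitem{Asp} E. Asplund, A monotone convergence theorem for sequences of nonlinear mappings, \emph{Proc. Sympos. Pure Math.} 18 (1970).
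\bibitem{ALM} D. Azagra, E. Le Gruyer and C. Mudarra, Kirszbraun's theorem via an explicit formula, \emph{Canad. Math. Bull.} 64 (2021).
\bibitem{BBM} H.H. Bauschke, T. Bendit and W.M. Moursi, How averaged is the composition of two linear projections?, \emph{Numer. Funct. Anal. Optim.} 44 (2023).
\bibitem{BC} H.H. Bauschke and P.L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.
\bibitem{BW} J.M. Borwein and H. Wiersma, Asplund decomposition of monotone operators, \emph{SIAM J. Optim.} 18 (2007).
\bibitem{DD} B. Delyon and F. Delyon, Generalization of von Neumann's spectral sets and integral representation of operators, \emph{Bull. Soc. Math. France} 127 (1999).
\bibitem{JR} R. Jaume and G. Rote, Recursively-regular subdivisions and applications, \emph{J. Comput. Geom.} 7 (2016).
\bibitem{KW} K.H. Kuo and P.Y. Wu, Factorization of matrices into partial isometries, \emph{Proc. Amer. Math. Soc.} 105 (1989).
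\bibitem{LSW} H. Luo, S. Song and X. Wang, Modulus of conically averaged mappings and its applications to angles between two subspaces, arXiv:2607.22650.
\bibitem{MFS} D. Murari, T. Furuya and C.-B. Sch\"onlieb, Universal approximation by 1-Lipschitz networks: the vector-valued case, arXiv:2612.03560.
\bibitem{Nash} J. Nash, $C^1$ isometric imbeddings, \emph{Ann. of Math.} 60 (1954).
\bibitem{OY} N. Ogura and I. Yamada, Non-strictly convex minimization over the fixed point set of an asymptotically shrinking nonexpansive mapping, \emph{Numer. Funct. Anal. Optim.} 23 (2002).
\bibitem{Oik} T. Oikhberg, Products of orthogonal projections, \emph{Proc. Amer. Math. Soc.} 127 (1999).
\bibitem{RW} R.T. Rockafellar and R.J-B Wets, \emph{Variational Analysis}, Springer, 1998.
\bibitem{RHY} E.K. Ryu, R. Hannah and W. Yin, Scaled relative graphs: nonexpansive operators via 2D Euclidean geometry, \emph{Math. Program.} 194 (2022).
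\bibitem{Shu} H. Shugart, Acyclic monotone operators are not closed under addition, arXiv:2604.22570.
\bibitem{SW} S. Song and X. Wang, On Bauschke--Bendit--Moursi modulus of averagedness and classifications of averaged nonexpansive operators, arXiv:2507.19533.
\end{thebibliography}

\end{document}
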